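# A Short Proof of the Local φ₀-Convexity of the Epigraph of the Bilateral Minimal Time Function in the Linear Case

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of a theorem of Nour. For a linear control system with compact convex control set, the epigraph of the bilateral minimal time function is $\varphi_0$-convex near any pair of points at which this function is finite, provided the system is small-time locally controllable at every point near one of the two. The proof uses neither a subdifferential formula nor the maximum principle, and it shows that the function is in fact Lipschitz and semiconvex near such a pair.

*Keywords:* Bilateral minimal time function, linear control system, small-time local controllability, $\varphi$-convexity, semiconvexity, support function

## 1. Introduction

Let $A$ be an $n\times n$ matrix, let $U\subset\mathbb{R}^n$ be nonempty, compact and convex, and put $F(x):=Ax+U$. A *trajectory* of $F$ on $[0,t]$ is an absolutely continuous function $\xi(\cdot)$ such that

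$$\dot\xi(s)\in F(\xi(s))\quad\text{for a.e. } s\in[0,t]. \tag{1}$$

The *bilateral minimal time function* assigns to $(x,y)\in\mathbb{R}^n\times\mathbb{R}^n$ the infimum $T(x,y)$ of the times $t\ge0$ for which some trajectory satisfies $\xi(0)=x$ and $\xi(t)=y$, with $\inf\emptyset=+\infty$. We write $\mathcal{R}$ for the set on which $T$ is finite.

This function goes back to Clarke and Nour [5], and its regularity theory follows that of the minimal time to a fixed target. For linear dynamics and a convex target, Cannarsa and Sinestrari [2] proved that the latter is semiconvex under Petrov's condition. Colombo, Marigonda and Wolenski [8] showed that its epigraph is still $\varphi$-convex when only continuity is assumed. In the bilateral setting, Nour [12, Corollary 4.8] proved that $T$ is semiconvex near $(\alpha,\beta)\in\mathcal{R}$, $\alpha\ne\beta$, when $-A\alpha$ or $-A\beta$ is interior to $U$. He later obtained the following result, whose terms are recalled in Section 2.

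**Theorem 1.1 ([13, Theorem 1.2]).** *Let $(\alpha,\beta)\in\mathcal{R}$ and $\alpha\neq\beta$. If both $F$ and $-F$ are small-time locally controllable near $\alpha$, or both are so near $\beta$, then the epigraph of $T$ is $\varphi_0$-convex near $(\alpha,\beta)$.*

The proof in [13] adapts the method of [8]. It first computes the proximal subdifferential of $T$ and the normal cones to its sublevel sets. It then estimates each normal to the epigraph by means of the maximum principle, distinguishing cases according to the order of two minimal times and to whether the normal is horizontal. Chamoun and Nour [4] extended the theorem to a nonlinear setting, which we do not treat, and Nguyen [11] derived subdifferential formulas for $T$ for more general differential inclusions.

We prove Theorem 1.1 without computing any normal cone. The argument gives the following statement, which contains Theorem 1.1, needs no hypothesis on $-F$, and allows $\alpha=\beta$.

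**Theorem 1.2.** *Let $(\alpha,\beta)\in\mathcal{R}$, and let $F$ be small-time locally controllable near $\alpha$ or near $\beta$. Then there exist an open ball $O$ centered at $(\alpha,\beta)$ and a constant $K\geq0$ such that:*

(i) *$T$ is finite and Lipschitz on $O$, and $T+K\|\cdot\|^2$ is convex on $O$.*

(ii) *The epigraph of $T_{|O}$ is $\varphi_0$-convex with $\varphi_0=K$.*

The proof rests on two observations. First, small-time local controllability at all points near $\alpha$ already forces $-A\alpha\in\operatorname{int}U$. Thus the hypothesis of Theorem 1.1, introduced in [13] as a weakening of that of [12], is equivalent to it (Remark 4.1). We have not seen this noted before. Second, under this condition $T(x,y)$ is the root $t$ of an explicit equation $g(x,y,t)=0$, where $g$ is semiconvex in all its variables and decreases in $t$ at a uniform rate. Such a root is a semiconvex function of $(x,y)$. This also reproves the semiconvexity theorem of [12], and no result of [12] or [13] is used.

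The tools are classical. The description of the minimal time through support functions of attainable sets is found in Neustadt [10]; see also [9]. For the semiconvexity of maxima of smooth functions and its relation to $\varphi$-convexity, see [3, 6, 7].

Section 2 contains the definitions and the elementary facts that we need. The equation for $T$ is established in Section 3, and Theorem 1.2 is deduced from it in Section 4.

## 2. Preliminaries

### 2.1. General notations

Products of Euclidean spaces carry the Euclidean norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. We write $B(x;\rho)$ for an open ball, $\bar B$ for the closed unit ball, and $A^\top$ for the transpose of $A$. For $\psi:C\to\mathbb{R}$ we set $\operatorname{epi}\psi:=\{(z,\rho):z\in C,\ \rho\ge\psi(z)\}$.

The *lower support function* of a nonempty compact convex set $S$ is $h_S(p):=\min_{v\in S}\langle p,v\rangle$. It is Lipschitz in $p$. By the separation theorem, $y\in S$ if and only if $h_S(p)\le\langle p,y\rangle$ for every unit vector $p$.

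### 2.2. Nonsmooth analysis

A vector $v$ is a *proximal normal* to a set $S$ at $P_0\in S$ if, for some $\sigma\ge0$,

$$\langle v,P-P_0\rangle\le\sigma\|P-P_0\|^2\quad\text{for all }P\in S. \tag{2}$$

The set $S$ is *$\varphi_0$-convex* if (2) holds with $\sigma=\varphi_0\|v\|$ for every $P_0\in S$ and every proximal normal $v$ at $P_0$. As in [13], the epigraph of $T$ is called *$\varphi_0$-convex near* a point if $\operatorname{epi}T_{|O}$ is $\varphi_0$-convex for some open neighborhood $O$ of that point and some $\varphi_0\ge0$.

Let $C$ be convex and $K\ge 0$. We call $\psi:C\to\mathbb{R}$ *$K$-semiconvex* if $\psi+K\|\cdot\|^2$ is convex. Equivalently, for $z_0,z_1\in C$, $\lambda\in[0,1]$ and $z_\lambda:=(1-\lambda)z_0+\lambda z_1$,

$$\psi(z_\lambda)\le(1-\lambda)\psi(z_0)+\lambda\psi(z_1)+K\lambda(1-\lambda)\|z_1-z_0\|^2. \tag{3}$$

A finite-valued supremum of $K$-semiconvex functions is $K$-semiconvex. A function $\psi$ with $L$-Lipschitz gradient on $C$ is $\frac L2$-semiconvex, because the gradient of $\psi+\frac L2\|\cdot\|^2$ is monotone. The next fact is also well known; we include its proof.

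**Lemma 2.1.** *If $\psi$ is $K$-semiconvex on a convex set $C$, then $\operatorname{epi}\psi$ is $\varphi_0$-convex with $\varphi_0=K$.*

**Proof.** Let $P_i=(z_i,\rho_i)\in\operatorname{epi}\psi$ for $i=0,1$, and let $v$ be a proximal normal at $P_0$. Put $w:=P_1-P_0+(0,K\|z_1-z_0\|^2)$. By (3), $P_0+\lambda w\in\operatorname{epi}\psi$ for all $\lambda\in[0,1]$. Hence (2) gives $\lambda\langle v,w\rangle\le\sigma\lambda^2\|w\|^2$. Dividing by $\lambda$ and letting $\lambda\downarrow0$, we get $\langle v,w\rangle\le0$. Therefore

$$\langle v,P_1-P_0\rangle\le K\|v\|\,\|z_1-z_0\|^2\le K\|v\|\,\|P_1-P_0\|^2.\qquad\square$$

### 2.3. Control theory

We say that $F$ is *small-time locally controllable* (STLC) at $a$ if $\{x:T(x,a)<t\}$ is a neighborhood of $a$ for every $t>0$. As in [13], $F$ is STLC *near* $\alpha$ if it is STLC at every point of some ball centered at $\alpha$.

By variation of constants, the set of points attainable from $x$ at time exactly $t$ is

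$$\mathcal{A}^x_+(t)=\Big\{e^{At}x+\int_0^te^{As}u(s)\,ds\ :\ u:[0,t]\to U\text{ measurable}\Big\}.$$

It is convex and compact, being a continuous affine image of a weakly compact convex subset of $L^2$. Its lower support function is

$$h_{\mathcal{A}^x_+(t)}(p)=\langle p,e^{At}x\rangle+\int_0^th_U(e^{A^\top s}p)\,ds. \tag{4}$$

Indeed, the inequality $\ge$ is immediate. For the other one, take a piecewise constant $u$ that minimizes $\langle e^{A^\top s}p,\cdot\rangle$ over $U$ at the left endpoint $s$ of each interval of a partition, and let the mesh tend to zero.

## 3. An implicit formula for the minimal time

For $z=(x,y)\in\mathbb{R}^n\times\mathbb{R}^n$, $t\ge0$ and a unit vector $p$, define

$$f_p(z,t):=\langle p,e^{At}x-y\rangle+\int_0^th_U(e^{A^\top s}p)\,ds,\qquad g(z,t):=\max_{\|p\|=1}f_p(z,t).$$

By (4) and separation, $y\in\mathcal{A}^x_+(t)$ if and only if $g(z,t)\le0$. Hence

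$$T(z)=\inf\{t\ge0:\ g(z,t)\le0\}. \tag{5}$$

The following theorem turns (5) into an equation for $T$, with an error bound.

**Theorem 3.1.** *Let $(\alpha,\beta)\in\mathcal{R}$ and $0\in\operatorname{int}F(\alpha)$. Then there exist an open ball $O$ centered at $(\alpha,\beta)$ and constants $M,L,c>0$ such that:*

(a) *$g$ is $L$-Lipschitz and $\frac L2$-semiconvex on $O\times[0,M]$.*

(b) *$T(z)\le M$ and $g(z,T(z))=0$ for all $z\in O$.*

(c) *$c\,(T(z)-t)\le\max\{g(z,t),0\}$ for all $(z,t)\in O\times[0,M]$.*

We first show that controllability near $\alpha$ supplies the interiority hypothesis of this theorem. In the special case $A^\top p=0$, the vector $p$ in the proof below is a classical obstruction to controllability with one-sided controls; compare [1].

**Lemma 3.2.** *If $F$ is STLC near $\alpha$, then $0\in\operatorname{int}F(\alpha)$.*

**Proof.** Otherwise, by separation, there is $p\ne0$ with $h_{F(\alpha)}(p)\ge0$. Since $F(x)=F(\alpha)+A(x-\alpha)$, we have

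$$h_{F(x)}(p)\ge0\quad\text{for all } x\in H:=\{x:\langle p,A(x-\alpha)\rangle\ge0\}.$$

The set $H$ is either $\mathbb{R}^n$ or a closed half-space containing $\alpha$. It therefore has interior points arbitrarily close to $\alpha$, and we choose one, $a$, at which $F$ is STLC.

As $U$ is bounded, variation of constants applied backward from $a$ gives $t>0$ such that every trajectory $\xi(\cdot)$ that ends at $a$ and lasts less than $t$ lies in $H$. Along such a trajectory, $\langle p,\xi(\cdot)\rangle$ is nondecreasing by (1), so it cannot start at $a+\varepsilon p$ with $\varepsilon>0$. Thus $T(a+\varepsilon p,a)\ge t$ for all $\varepsilon>0$, contrary to the choice of $a$. $\square$

**Proof of Theorem 3.1.** Since $0\in\operatorname{int}F(\alpha)$, there is $\delta>0$ such that

$$\delta\bar B\subset F(x)\quad\text{for all }x\in B(\alpha;\delta). \tag{6}$$

Choose $r\ge0$ with $\beta\in\mathcal{A}^\alpha_+(r)$. Put $M:=r+1$ and $Q:=B((\alpha,\beta);\delta)\times[0,M]$. Writing $q:=e^{A^\top t}p$, we have

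$$\nabla f_p(x,y,t)=\big(q,\ -p,\ \langle q,Ax\rangle+h_U(q)\big). \tag{7}$$

Because $Q$ is bounded and $h_U$ is Lipschitz, there is $L>0$, independent of the unit vector $p$, such that $\nabla f_p$ is bounded by $L$ and $L$-Lipschitz on $Q$. Moreover, by (6) and (7),

$$\partial_tf_p(x,y,t)=h_{F(x)}(q)\le-\delta\|q\|\le-c\quad\text{on }Q,\qquad\text{where } c:=\delta e^{-\|A\|M}.$$

So, on the convex set $Q$, each $f_p$ is $L$-Lipschitz and $\frac L2$-semiconvex, and $f_p(z,t)+ct$ is nonincreasing in $t$. All three properties pass to the maximum over $p$. This proves (a) on $Q$, and gives

$$g(z,t')\le g(z,t)-c\,(t'-t)\quad\text{for } z\in B((\alpha,\beta);\delta),\ \ 0\le t\le t'\le M. \tag{8}$$

In particular, $g(\alpha,\beta,M)\le g(\alpha,\beta,r)-c\le-c$. Hence $g(z,M)<0$ for all $z$ in

$$O:=B\big((\alpha,\beta);\min\{\delta,c/L\}\big).$$

On the other hand, $g(z,0)=\|x-y\|\ge0$. For $z\in O$, the continuous and strictly decreasing function $g(z,\cdot)$ therefore has exactly one zero in $[0,M]$. By (5) this zero is $T(z)$, which proves (b). Finally, (c) is trivial if $t\ge T(z)$, and otherwise it follows from (b) and (8) with $t'=T(z)$. $\square$

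## 4. Proof of the main result

It remains to apply the error bound (c) at two points.

**Proof of Theorem 1.2.** By Lemma 3.2, $0$ is interior to $F(\alpha)$ or to $F(\beta)$. Replacing $F$ by $-F$, that is, $(A,U)$ by $(-A,-U)$, preserves each of these conditions and exchanges the two arguments of $T$. We may therefore assume that $0\in\operatorname{int}F(\alpha)$. Take $O,M,L,c$ from Theorem 3.1.

Let $z_0,z_1\in O$ and $t_i:=T(z_i)$. By (b), $t_i\in[0,M]$ and $g(z_i,t_i)=0$. By (a), $g(z_1,t_0)\le L\|z_1-z_0\|$, so (c) at the point $(z_1,t_0)$ gives $c(t_1-t_0)\le L\|z_1-z_0\|$. By symmetry,

$$|t_1-t_0|\le\frac Lc\,\|z_1-z_0\|. \tag{9}$$

Now let $\lambda\in[0,1]$ and $(z_\lambda,t_\lambda):=(1-\lambda)(z_0,t_0)+\lambda(z_1,t_1)$. By (c) at this point and the semiconvexity of $g$,

$$c\,\big(T(z_\lambda)-t_\lambda\big)\le\max\{g(z_\lambda,t_\lambda),0\}\le\frac L2\,\lambda(1-\lambda)\big(\|z_1-z_0\|^2+|t_1-t_0|^2\big).$$

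Together with (9), this is inequality (3) for $T$ on $O$, with

$$K:=\frac{L}{2c}\Big(1+\frac{L^2}{c^2}\Big).$$

This proves (i), and (ii) follows from Lemma 2.1. $\square$

Lemma 2.1 also applies to every closed ball contained in $O$. Over such a ball, the epigraph of $T$ is a closed $\varphi_0$-convex set with the same constant.

**Remark 4.1.** The converse of Lemma 3.2 holds. Under (6), any straight segment in $B(\alpha;\delta)$, traversed at speed $\delta$, is a trajectory of both $F$ and $-F$. The following conditions are therefore equivalent:

- $F$ is STLC near $\alpha$.
- $F$ and $-F$ are STLC near $\alpha$.
- $-A\alpha\in\operatorname{int}U$.

Controllability at the single point $\alpha$ is strictly weaker. For example, the double integrator is STLC at the origin, although its control set $\{0\}\times[-1,1]$ has empty interior. Neither Theorem 1.1 nor Theorem 1.2 covers that situation, and the unilateral theorem of [8] is not reduced to the Lipschitz case by Lemma 3.2.

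## References

[1] R. F. Brammer: Controllability in linear autonomous systems with positive controllers, SIAM J. Control 10 (1972) 339–353.

[2] P. Cannarsa, C. Sinestrari: Convexity properties of the minimum time function, Calc. Var. Partial Differ. Equ. 3 (1995) 273–298.

[3] P. Cannarsa, C. Sinestrari: Semiconcave Functions, Hamilton-Jacobi Equations and Optimal Control, Birkhäuser, Boston (2004).

[4] S. Chamoun, C. Nour: A nonlinear $\varphi_0$-convexity result for the bilateral minimal time function, J. Convex Analysis 28(1) (2021) 81–102.

[5] F. H. Clarke, C. Nour: The Hamilton-Jacobi equation of minimal time control, J. Convex Analysis 11 (2004) 413–436.

[6] F. H. Clarke, R. Stern, P. Wolenski: Proximal smoothness and the lower-$C^2$ property, J. Convex Analysis 2 (1995) 117–144.

[7] G. Colombo, A. Marigonda: Differentiability properties for a class of non-convex functions, Calc. Var. Partial Differ. Equ. 25 (2005) 1–31.

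[8] G. Colombo, A. Marigonda, P. Wolenski: Some new regularity properties for the minimal time function, SIAM J. Control Optim. 44(6) (2006) 2285–2299.

[9] H. Hermes, J. P. LaSalle: Functional Analysis and Time Optimal Control, Academic Press, New York (1969).

[10] L. W. Neustadt: Synthesizing time optimal control systems, J. Math. Anal. Appl. 1 (1960) 484–493.

[11] L. V. Nguyen: Variational analysis for the bilateral minimal time function, arXiv:1705.03249 (2017).

[12] C. Nour: The bilateral minimal time function, J. Convex Analysis 13(1) (2006) 61–80.

[13] C. Nour: Proximal subdifferential of the bilateral minimal time function and some regularity applications, J. Convex Analysis 20(4) (2013) 1095–1112.
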